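# The Hybrid Extragradient Method Has Optimal Worst-Case Order over All Selection Rules under a Linear Error Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—Hybrid, Halpern and viscosity methods converge to a point that depends only on the solution set and on data fixed in advance. We determine the cost of this property for the problem of finding a fixed point of a nonexpansive mapping $S$ that solves a split feasibility problem. Assume a linear error bound with constant $\kappa$ and a solution within distance $D$ of the starting point. Then some solution can be found at a linear rate. In contrast, we prove that in infinite dimensions and for $\kappa\ge 80$, whatever rule selects a point of the solution set, every measurable, possibly randomized, method using $N$ evaluations of $S$ has worst-case error at least a constant times $D\min\{1,\kappa/\sqrt N\}$. A hybrid extragradient method with deepened cuts attains this order. Without an error bound, already in $\mathbb R^4$, no deterministic method converging to a selected solution can guarantee an error of smaller order than the square root of the distance to the solution set. The hybrid method attains this order too.**

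***Index Terms*—Split feasibility problem, Fixed point problems, Hybrid extragradient method, Selection rule, Error bound, Oracle complexity**

## I. Introduction

Let $H_1$ and $H_2$ be real Hilbert spaces, let $C\subset H_1$ and $Q\subset H_2$ be nonempty closed convex sets, and let $A:H_1\to H_2$ be a bounded linear operator, scaled so that $\|A\|\le1$. The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point of $\Gamma=\{x\in C:Ax\in Q\}$. Given also a nonexpansive mapping $S:C\to C$, we look for a point of

$$F=F(S)=Fix(S)\cap\Gamma. \tag{1}$$

Byrne's CQ algorithm [2] is the projected gradient method for $f(x)=\frac12d(Ax,Q)^2$. In 2012, Ceng, Ansari and Yao [3] combined Korpelevich's extragradient step [4] with the regularization $f_\alpha=f+\frac\alpha2\|\cdot\|^2$:

$$\begin{cases}y_n=P_C(x_n-\lambda_n\nabla f_{\alpha_n}(x_n)),\\ z_n=\beta_nx_n+(1-\beta_n)SP_C(x_n-\lambda_n\nabla f_{\alpha_n}(y_n)).\end{cases} \tag{2}$$

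With $x_{n+1}=z_n$ and suitable parameters, they obtained weak convergence to a point of $F$.

In 2014, Deepho, Kumam and Kumam [5] replaced $S$ by the W-mappings of an infinite family. Following the hybrid and shrinking projection methods of [6–8], they completed (2) by

$$\begin{cases}C_{n+1}=\{v\in C_n:\|z_n-v\|^2\le\|x_n-v\|^2+\epsilon_n\},\\ x_{n+1}=P_{C_{n+1}}x_0,\end{cases} \tag{3}$$

where $\epsilon_n\ge0$ compensates for the regularization. For bounded $F$, they proved strong convergence to $P_Fx_0$.

This conclusion also identifies the limit: two mappings with the same solution set lead to the same answer. Halpern's iteration [9], the viscosity method [10] and the hybrid steepest descent method [11] share this property. Each computes a *selection rule* $F\mapsto s(F)\in F$.

Now suppose that the linear error bound

$$d(x,F)\le\kappa\big(\|x-Sx\|+d(Ax,Q)\big),\quad\forall x\in C, \tag{4}$$

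holds. Under conditions of this kind, Fejér monotone methods converge in norm at a linear rate [12, 13], but their limits depend on the mapping. The dimension-free estimates known for Haugazeau-type and Halpern-type methods are only sublinear; see Pang [14] and Barros, Guigues, Behling and Santos [15]. This raises the question whether a better algorithm, or a better choice than the nearest point, can give both an identified limit and a linear rate.

We show that the answer is no, and we find the optimal order.

1. In infinite dimensions and for $\kappa\ge80$, the least worst-case error after $N$ evaluations of $S$, over all selection rules and all measurable randomized methods, has order $D\min\{1,\kappa/\sqrt N\}$, where $D$ bounds $d(x_0,F)$ (Corollary 10). The scheme (2)–(3) with $\alpha_n=\epsilon_n=0$ and $\lambda_n=\beta_n=\frac12$ attains the order in $N$. A negative $\epsilon_n$ gives the order in $\kappa$ as well.
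2. In the same setting, a deterministic method that converges linearly to a solution on every instance has different limits for two mappings with the same solution set. This holds even if its rate depends on the instance (Corollary 11).
3. Without the split constraint, and for $\kappa\ge160^2$, the optimal order in infinite dimensions is $D\min\{1,\sqrt{\kappa/N}\}$. Halpern's iteration attains it (Corollary 12).
4. Without an error bound, the estimate $\|x_n-P_Fx_0\|^2\le2D\,d(x_n,F)$ of the hybrid method has the best order that any convergent deterministic method can guarantee for any selection rule, already in $\mathbb R^4$ (Theorem 14).

The upper bounds adapt known arguments, in particular the recursion in [14]. The contribution is the lower bounds, which assume no continuity, symmetry or variational description of the rule. Lower bounds for residuals, such as that of Park and Ryu [16], measure the difficulty of finding some approximate solution. Our bound of order $N^{-1/2}$ holds even on instances where one evaluation of $S$ returns an exact solution. Ahn et al. [17] bound from below the discrepancy between two runs caused by inexact gradients or initialization. Here all evaluations are exact, and the two runs share their starting point and random seed. We know of no earlier lower bound on the rate that covers arbitrary selection rules.

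The proof describes one convex set in two ways. Its metric projection reveals only the direction of the nearest point. A product of reflections conceals that direction by revealing the constraints one at a time. The second device is a nonexpansive counterpart of the maximum-of-coordinates construction of Nemirovsky and Yudin [18, 19]. The use of random orthonormal vectors against randomized methods follows Woodworth and Srebro [20].

## II. Preliminaries

We write $d(x,M)$ for the distance from $x$ to $M$, $P_M$ for the metric projection onto a nonempty closed convex set $M$, and $t_+=\max\{t,0\}$. A *retraction* onto $M$ is a mapping into $M$ that fixes every point of $M$.

**Proposition 1.** *Let $M$ be a closed convex subset of a Hilbert space and let $p\in M$.*

(i) *$\langle x-P_Mx,p-P_Mx\rangle\le0$ and $\|P_Mx-p\|^2\le\|x-p\|^2-\|x-P_Mx\|^2$.*

(ii) *$P_M$, $I-P_M$ and $2P_M-I$ are nonexpansive.*

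(iii) *If $T$ is nonexpansive and $Tp=p$, then $\|Tx-P_MTx\|^2\le2\|x-p\|\,\|x-P_MTx\|$.*

Parts (i) and (ii) are standard. By (i), the left side of (iii) is at most $\|x-p\|^2-\|P_MTx-p\|^2\le2\langle x-p,x-P_MTx\rangle$, which proves (iii).

**Definition 2.** Fix the *data* $C,Q,A$ and $x_0\in C$. For $\kappa\ge1$ and $D>0$, let $\mathcal S(\kappa,D)$ be the class of nonexpansive mappings $S:C\to C$ such that $F(S)\ne\emptyset$, $d(x_0,F(S))\le D$ and (4) holds.

**Definition 3.** A *method* draws a random seed and evaluates $S$ at points $q_1,q_2,\ldots\in C$. The query $q_n$ is a measurable function of the seed and $Sq_1,\ldots,Sq_{n-1}$. The output $x_n\in C$ is a measurable function of the seed and $Sq_1,\ldots,Sq_n$. A method is *deterministic* if it does not use the seed. A *selection rule* is any mapping $s$ that assigns to each nonempty closed convex set $F\subset C$ a point $s(F)\in F$.

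Methods and rules may depend freely on the data and on $\kappa$ and $D$. Only evaluations of $S$ are counted. The requirement $x_n\in C$ loses nothing, because $P_C$ does not increase the distance to any solution.

The next lemma is the usual extragradient estimate with its negative terms retained.

**Lemma 4.** *For $x\in C$, put*

$$y=P_C\big(x-\tfrac12\nabla f(x)\big),\quad g=P_C\big(x-\tfrac12\nabla f(y)\big),\quad z=\tfrac12(x+Sg),$$

$$r=\tfrac38\|x-y\|^2+\tfrac12d(Ay,Q)^2+\|x-z\|^2.$$

*Then $\|z-p\|^2\le\|x-p\|^2-r$ for all $p\in F$, and $\|x-Sx\|+d(Ax,Q)\le5\sqrt r$.*

*Proof:* Write $a=\|x-y\|$ and $b=d(Ay,Q)$. By Proposition 1, $\nabla f=A^*(I-P_Q)A$ is 1-Lipschitz and $\langle\nabla f(y),y-p\rangle\ge b^2$. Hence

$$\begin{aligned}\|g-p\|^2&\le\|x-p\|^2-\|x-g\|^2+\langle\nabla f(y),p-g\rangle\\&\le\|x-p\|^2-a^2-b^2-\|g-y\|^2+2\langle x-\tfrac12\nabla f(y)-y,g-y\rangle.\end{aligned}$$

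By the definition of $y$, the last term is at most

$$\langle\nabla f(x)-\nabla f(y),g-y\rangle\le\tfrac14a^2+\|g-y\|^2.$$

Thus $\|g-p\|^2\le\|x-p\|^2-\frac34a^2-b^2$. The first assertion follows from

$$\|z-p\|^2=\tfrac12\|x-p\|^2+\tfrac12\|Sg-p\|^2-\|x-z\|^2.$$

Since $\|g-y\|\le a/2$, we have $\|x-Sx\|\le2\|x-z\|+\frac32a$. Also $d(Ax,Q)\le a+b$. By the Cauchy–Schwarz inequality, the sum is at most $(\frac{50}3+2+4)^{1/2}\sqrt r\le5\sqrt r$. ■

In particular, for $S\in\mathcal S(\kappa,D)$, the iteration $x\mapsto z$ is Fejér monotone and satisfies $d(z,F)^2\le(1-\frac1{25\kappa^2})d(x,F)^2$. Since Fejér monotonicity gives $\|x_m-x_n\|\le2d(x_n,F)$ for $m\ge n$, it converges linearly to some solution.

**Lemma 5.** *(Lieder [21]) Let $S:C\to C$ be nonexpansive, let $p\in Fix(S)$, and let $x_{n+1}=\frac1{n+2}x_0+\frac{n+1}{n+2}Sx_n$. Then $\|x_n-Sx_n\|\le2\|x_0-p\|/(n+1)$.*

**Lemma 6.** *Let $C$ be the closed ball of radius 2 about the origin of a Hilbert space. Let $U$ be a nonexpansive retraction of the space onto a closed convex set $K$ with $d(0,K)\le1$. Then, for all $x\in C$,*

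$$d(x,K\cap C)\le4d(x,K),\qquad d(x,K)\le10\|x-P_CUx\|.$$

*Proof:* Put $t=d(x,K)$ and $q=P_K0$. Since $\|P_Kx\|\le2+t$ and $\|q\|\le1$, the point $(P_Kx+tq)/(1+t)$ lies in $K\cap C$. Its distance from $x$ is at most $t+t\|q-x\|\le4t$.

Now put $e=\|x-P_CUx\|$. Proposition 1 (iii) with $p=P_{K\cap C}x$ gives

$$t\le\|x-Ux\|\le e+\sqrt{8te}\le5e+t/2.$$

Hence $t\le10e$. ■

We next construct the building block of the lower bound. Let $N\ge1$ be an integer, let $N^{-1/2}\le\eta\le1$ and $\rho>0$, and set

$$m=2N,\qquad\beta=\frac1{2m\eta},\qquad\sigma=\frac{\rho\beta}{8m}.$$

Let $X=L\oplus\mathbb Re$ be a Euclidean space, where $e$ is a unit vector orthogonal to $L$. For orthonormal vectors $v_0,\ldots,v_m\in L$, put $w=\eta v_0+\sqrt{1-\eta^2}\,e$ and

$$\begin{aligned}a_0&=w+\frac1{2m}\sum_{i=1}^mv_i,&b_0&=\rho(\eta+\beta/2),\\a_i&=w+v_i,&b_i&=\rho(\eta+\beta)-2i\sigma\quad(1\le i\le m).\end{aligned}$$

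Let $h_i(x)=b_i-\langle a_i,x\rangle$, $G_i=\{x\in X:h_i(x)\le0\}$ and $K=\bigcap_{i=0}^mG_i$. For $i\ge1$ we have $\|a_i\|^2=2$, so the reflection $R_i=2P_{G_i}-I$ is given by $R_ix=x+h_i(x)_+a_i$. Define

$$U=P_{G_0}R_m\cdots R_1,\qquad c=\rho\Big(v_0+\beta\sum_{i=1}^mv_i\Big). \tag{5}$$

Direct computation gives

$$P_La_0=\frac\eta\rho c,\qquad\langle a_0,c\rangle=b_0,\qquad\langle a_i,c\rangle=\rho(\eta+\beta)\quad(i\ge1).$$

Consequently $c\in K\cap L$, $\|c\|^2=\rho^2(1+m\beta^2)\le\frac98\rho^2$, and

$$K\cap L\subset G:=G_0\cap L=\{x\in L:\langle c,x\rangle\ge\|c\|^2\}. \tag{6}$$

Finally, let $Z_k=\operatorname{span}\{v_k,\ldots,v_m\}$, and let $Y$ be the orthogonal complement of $c$ in $Z_0$.

**Lemma 7.** *The construction has the following properties.*

(i) *$U$ is a nonexpansive retraction onto $K$.*

(ii) *$d(x,K\cap L)\le\frac2\eta\big(d(x,K)+d(x,L)\big)$ for all $x\in X$.*

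(iii) *If $1\le k\le N$ and $\|P_{Z_k}x\|\le\sigma$, then $Ux=R_k\cdots R_1x$.*

(iv) *If $\|P_Yx\|\le\sigma$, then $P_{K\cap L}x=P_Gx$.*

(v) *If $\|P_{Z_{N+1}}x\|\le\sigma$ and $\|P_Yx'\|\le\sigma$, then*

$$\|x-p\|+\|x'-p\|\ge\frac{\rho}{5\eta\sqrt N},\quad\forall p\in K\cap L.$$

*Proof:* (i) Each factor of $U$ is nonexpansive and fixes $K$. It moves a point into its own half-space by adding a nonnegative multiple of its normal. Since all $\langle a_i,a_j\rangle$ are positive, it never violates a constraint that was already satisfied. Hence $Ux\in K$.

(ii) Put $t=d(x,K)+d(x,L)$ and $y=P_Lx$. Then $d(y,K)\le t$, so $h_i(y)\le\sqrt2\,t$ for $0\le i\le m$. Since $\langle a_i,v_0\rangle=\eta$ for all $i$, the point $y+(\sqrt2\,t/\eta)v_0$ lies in $K\cap L$. Its squared distance from $x$ is at most $t^2+2t^2/\eta^2\le4t^2/\eta^2$.

(iii) Put $\tilde x=R_{k-1}\cdots R_1x$ and $y=R_k\tilde x$. As in (i), $y\in G_1\cap\cdots\cap G_k$. The vector $\tilde x-x$ is orthogonal to $Z_k$. Therefore, for $j>k$,

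$$h_j(\tilde x)-h_k(\tilde x)=-2(j-k)\sigma+\langle v_k-v_j,x\rangle\le0.$$

Since $\langle a_j,a_k\rangle=1$, it follows that $h_j(y)=h_j(\tilde x)-h_k(\tilde x)_+\le0$. Thus $y\in G_1\cap\cdots\cap G_m$.

Because $k<m$, we also have $\langle v_m,y\rangle=\langle v_m,x\rangle\le\sigma$, and so $\langle w,y\rangle\ge b_m-\sigma$. The identity $a_0=\frac12w+\frac1{2m}\sum_{i=1}^ma_i$ now gives

$$\langle a_0,y\rangle\ge b_m-\frac\sigma2=\rho\Big(\eta+\frac{3\beta}4\Big)-\frac\sigma2\ge b_0.$$

Hence $y\in K$, and the remaining factors of $U$ fix $y$.

(iv) By (6), the point $y=P_Gx$ differs from $P_Lx$ by a multiple of $c$. Thus $P_Yy=P_Yx$. For $i\ge1$ we have $P_La_i\in Z_0=\mathbb Rc\oplus Y$, and therefore

$$\langle a_i,y\rangle=\frac{\langle a_i,c\rangle\langle c,y\rangle}{\|c\|^2}+\langle a_i,P_Yx\rangle\ge\rho(\eta+\beta)-\sqrt2\,\sigma\ge b_i.$$

So $y\in K\cap L$. Since $K\cap L\subset G$, this proves (iv).

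(v) Consider the unit vector $u=N^{-1/2}\sum_{i=N+1}^mv_i$, and put

$$\gamma=\langle u,c\rangle=\rho\beta\sqrt N=\frac\rho{4\eta\sqrt N}.$$

We have $u=\gamma c/\|c\|^2+P_Yu$. By (6),

$$\gamma\le\langle u,p\rangle-\langle P_Yu,p\rangle\le(\|p-x\|+\sigma)+(\|p-x'\|+\sigma).$$

Since $2\sigma\le\gamma/8$ and $\frac7{32}>\frac15$, the assertion follows. ■

## III. Main results

We first estimate the hybrid method. The value $\theta=0$ below gives (2)–(3) with $\alpha_n=\epsilon_n=0$ and $\lambda_n=\beta_n=\frac12$. The value $\theta=1$ deepens the cuts.

**Theorem 8.** *Let $S:C\to C$ be nonexpansive with $F\ne\emptyset$ and $d(x_0,F)\le D$. Let $\theta\in\{0,1\}$ and $C_0=C$. For $n\ge0$, obtain $z_n$ and $r_n$ from $x_n$ as in Lemma 4, and set*

$$\begin{cases}C_{n+1}=\{v\in C_n:\|z_n-v\|^2\le\|x_n-v\|^2-\theta r_n\},\\x_{n+1}=P_{C_{n+1}}x_0.\end{cases} \tag{7}$$

*Then $x_n\to P_Fx_0$ and*

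$$\|x_n-P_Fx_0\|^2\le\min\{D^2,\,2D\,d(x_n,F)\}. \tag{8}$$

*If (4) holds, then for $n\ge1$,*

$$\|x_n-P_Fx_0\|\le\begin{cases}10\kappa D/\sqrt n,&\theta=1,\\200\kappa^2D/\sqrt n,&\theta=0.\end{cases} \tag{9}$$

*Proof:* **Step 1.** We prove (8).

Each $C_n$ is closed and convex, and contains $F$ by Lemma 4. Put $q=P_Fx_0$, $d_n=d(x_n,F)$ and $\Delta_n=\|q-x_0\|^2-\|x_n-x_0\|^2$. Since $q,x_{n+1}\in C_n$, Proposition 1 (i) gives

$$\|x_n-q\|^2\le\Delta_n,\qquad\|x_{n+1}-x_n\|^2\le\Delta_n-\Delta_{n+1}. \tag{10}$$

Moreover, $\|q-x_0\|-\|x_n-x_0\|\le d_n$. Hence $\Delta_n\le\min\{D^2,2Dd_n\}$, which proves (8).

**Step 2.** We prove convergence.

As in (10), $\|x_l-x_n\|^2\le\Delta_n-\Delta_l$ for $l\ge n$, so $\{x_n\}$ converges. Since $x_{n+1}\in C_{n+1}$, we have $\|x_n-z_n\|\le2\|x_{n+1}-x_n\|$. Lemma 4 with $p=P_Fx_n$ gives

$$r_n\le2d_n\|x_n-z_n\|\le4d_n\|x_{n+1}-x_n\|. \tag{11}$$

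Thus $r_n\to0$, and the limit lies in $F$ by Lemma 4. By (8), it equals $q$.

**Step 3.** We prove (9).

By (4) and Lemma 4, $d_n^2\le25\kappa^2r_n$. If $\theta=1$, then (7) gives $r_n\le\|x_{n+1}-x_n\|^2$. If $\theta=0$, we use (11). In both cases $d_n\le\mu\|x_{n+1}-x_n\|$, with $\mu=5\kappa$ and $\mu=100\kappa^2$, respectively. Therefore

$$\Delta_n^2\le4D^2\mu^2(\Delta_n-\Delta_{n+1}).$$

As long as $\Delta_{n+1}>0$, this implies $1/\Delta_{n+1}\ge1/\Delta_n+1/(4D^2\mu^2)$. Hence $\Delta_n\le4D^2\mu^2/n$, and (9) follows from (10). ■

The scheme (7) uses one evaluation of $S$ per step. Its projections are measurable in the coefficients of the cuts, being pointwise limits of penalized minimizers that depend continuously on them. So it is a method in the sense of Definition 3.

For the lower bound we fix the data

$$\begin{gathered}H_1=H_2=\ell^2\times\ell^2,\qquad A(u,v)=(0,v),\\C=\{x:\|x\|\le2\},\qquad Q=\{0\},\qquad x_0=0,\end{gathered} \tag{12}$$

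and take $D=1$. Other values of $D$ follow by scaling. The next theorem is our main result. It says that no solution is close to the outputs of both of two runs.

**Theorem 9.** *Consider the data (12), and let $\kappa\ge80$ and $0<\delta<1$. Let $\{N_j\}$ be a finite or infinite sequence of positive integers, and let $\rho_j>0$ satisfy $\sum_j\rho_j^2\le\frac12$. For every method there are $S,S'\in\mathcal S(\kappa,1)$, with the same solution set $F$, that have the following property.*

*Let $\{x_n\}$ and $\{x_n'\}$ be the outputs for $S$ and $S'$, obtained with the same seed. With probability at least $1-\delta$,*

$$\|x_n-p\|+\|x_n'-p\|\ge\frac{\rho_j}5\min\Big\{1,\frac\kappa{80\sqrt{N_j}}\Big\} \tag{13}$$

*holds for all $j$, all $1\le n\le N_j$ and all $p\in F$.*

*If $\kappa=80$, then in addition $Sx_0\in F$ and $S'x_0\in F$.*

*Proof:* **Step 1.** We construct a random pair $S,S'$.

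Let $L=\ker A$. Choose orthonormal vectors $e_j\in L^\perp$ and mutually orthogonal subspaces $L_j\subset L$ of finite dimensions $\nu_j>2N_j$, to be fixed in Step 5. In $X_j=L_j\oplus\mathbb Re_j$, carry out the construction (5) with

$$N=N_j,\qquad\rho=\rho_j,\qquad\eta=\eta_j:=\max\{80/\kappa,N_j^{-1/2}\}.$$

In each block take a uniformly distributed orthonormal frame $(v_0,\ldots,v_m)$, independently of the other blocks and of the seed. Denote the resulting objects by $K_j,U_j,c_j$.

Let $K=\{x:P_{X_j}x\in K_j\text{ for all }j\}$. The point $\bar c=\sum_jc_j$ lies in $K\cap L$, and $\|\bar c\|\le\frac34$. Let $U$ act as $U_j$ on each $X_j$ and as the identity on the orthogonal complement of all the blocks. This is well defined because $\|U_jx-c_j\|\le\|x-c_j\|$ on $X_j$. By Lemma 7 (i), $U$ is a nonexpansive retraction onto $K$. The projection $U'=P_{K\cap L}$ also acts blockwise. Define

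$$Sx=P_CUx,\qquad S'x=P_CU'x,\qquad x\in C.$$

**Step 2.** We show that, for all frames, $S,S'\in\mathcal S(\kappa,1)$ and both have the solution set $F=K\cap L\cap C$.

By Lemma 6, for $x\in C$,

$$d(x,K)\le10\|x-Sx\|,\qquad d(x,K\cap L)\le10\|x-S'x\|.$$

Thus $Fix(S)=K\cap C$ and $Fix(S')=F$. Since $\Gamma=L\cap C$, both solution sets equal $F$. They contain $\bar c$.

We have $2/\eta_j\le\kappa/40$. Lemma 7 (ii) and Minkowski's inequality therefore give

$$d(x,K\cap L)\le\frac\kappa{40}\big(d(x,K)+\|Ax\|\big).$$

Lemma 6 also gives $d(x,F)\le4d(x,K\cap L)$. Together these estimates prove (4) for $S$ and for $S'$.

If $\kappa=80$, then every $\eta_j$ equals 1, so all the normals lie in $L$. Hence $U0\in K\cap L$. Also $\|U0\|\le2\|\bar c\|\le2$, and so $S0=U0\in F$. Likewise $S'0=U'0\in F$.

**Step 3.** We examine the run for $S$.

Fix $j$. Condition on the seed and on the frames of all other blocks, and use the notation of Lemma 7 for block $j$, with $\nu=\nu_j$.

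Let $1\le k\le m$, and let $z\in C$ be a measurable function of $v_0,\ldots,v_{k-1}$. Given these vectors, each $v_i$ with $i\ge k$ is uniform on the unit sphere of a space of dimension $\nu-k$. Hence $\mathbb E\langle z,v_i\rangle^2\le4/(\nu-k)$. By Markov's inequality,

$$\mathbb P\big(\|P_{Z_k}z\|>\sigma\big)\le\chi_j:=\frac{4m}{(\nu-m)\sigma^2}. \tag{14}$$

Define an auxiliary run of length $N$ by replacing $U_j$ with $R_k\cdots R_1$ when the $k$-th query is answered. In this run, $q_k$ depends only on $v_0,\ldots,v_{k-1}$, and $x_1,\ldots,x_N$ depend only on $v_0,\ldots,v_N$. By (14), with probability at least $1-2N\chi_j$,

$$\|P_{Z_k}q_k\|\le\sigma,\qquad\|P_{Z_{N+1}}x_k\|\le\sigma\qquad(1\le k\le N). \tag{15}$$

On this event, Lemma 7 (iii) and induction on $k$ show that the auxiliary run coincides with the true run for $S$.

**Step 4.** We examine the run for $S'$.

The coordinates of $c$ in the frame $(v_i)$ are not random. A fixed orthogonal matrix therefore transforms $(v_i)$ into another uniformly distributed frame $(u_0,\ldots,u_m)$ with $u_0=c/\|c\|$ and $Y=\operatorname{span}\{u_1,\ldots,u_m\}$.

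Define a second auxiliary run by replacing the $j$-th block of $U'$ with $P_G$. By (6), all its queries $q_k'$ and outputs $x_k'$ depend only on $u_0$. Apply (14) to the frame $(u_i)$ with $k=1$. With probability at least $1-2N\chi_j$,

$$\|P_Yq_k'\|\le\sigma,\qquad\|P_Yx_k'\|\le\sigma\qquad(1\le k\le N). \tag{16}$$

On this event, Lemma 7 (iv) shows that the first $N$ steps coincide with those of the true run for $S'$.

**Step 5.** We prove (13).

The numbers $m$ and $\sigma$ do not depend on $\nu_j$. We may therefore choose $\nu_j$ so large that $4N_j\chi_j\le\delta2^{-j}$ for $j=1,2,\ldots$. With probability at least $1-\delta$ over the seed and the frames, the true runs satisfy (15) and (16) in every block. By Fubini's theorem, some fixed choice of frames gives probability at least $1-\delta$ over the seed alone.

On this event, apply Lemma 7 (v) to the components of $x_n$, $x_n'$ and $p$ in $X_j$. Since

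$$\frac1{\eta_j\sqrt{N_j}}=\min\Big\{1,\frac\kappa{80\sqrt{N_j}}\Big\},$$

we obtain (13). ■

We can now optimize over the selection rule as well as the method. For fixed data, put

$$E_N(\kappa,D)=\inf_s\ \inf_{\text{methods}}\ \sup_{S\in\mathcal S(\kappa,D)}\mathbb E\|x_N-s(F(S))\|.$$

**Corollary 10.** *Let $N\ge1$. For all data and all $\kappa\ge1$,*

$$E_N(\kappa,D)\le10D\min\{1,\kappa/\sqrt N\}.$$

*For the data (12) and all $\kappa\ge80$,*

$$E_N(\kappa,1)\ge\frac1{1200}\min\{1,\kappa/\sqrt N\}.$$

*Proof:* The upper bound is Theorem 8 with $\theta=1$ and $s(F)=P_Fx_0$. For the lower bound, apply Theorem 9 with one block, $N_1=N$, $\rho_1=0.7$ and $\delta=0.04$. Put $p=s(F)$ in (13). One of the two expected errors is at least

$$\frac12\cdot0.96\cdot\frac{0.7}{400}\min\{1,\kappa/\sqrt N\},$$

and this coefficient exceeds $1/1200$. ■

Allowing the constants to depend on the instance does not help.

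**Corollary 11.** *Consider the data (12), with $\kappa\ge80$. Let $\varepsilon_n>0$ satisfy $\varepsilon_n\sqrt n\to0$. Suppose that, for each $S\in\mathcal S(\kappa,1)$, the outputs of a deterministic method converge to a point $x_\infty(S)\in F(S)$ with*

$$\|x_n-x_\infty(S)\|=O(\varepsilon_n),$$

*where the implied constant may depend on $S$. Then there are $S,S'\in\mathcal S(\kappa,1)$ with $F(S)=F(S')$ and $x_\infty(S)\ne x_\infty(S')$. In particular, this holds if the method converges linearly to a solution on every instance.*

*Proof:* Take $\rho_j=2^{-j}$ and an increasing sequence $\{N_j\}$ with $\varepsilon_{N_j}\sqrt{N_j}\le4^{-j}$. If the pair in Theorem 9 had a common limit $p$, then (13) with $n=N_j$ would give $2^{-j}/5=O(4^{-j})$, which is false. For linear convergence, take $\varepsilon_n=1/n$. ■

When the split constraint is absent, the dependence on $\kappa$ changes.

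**Corollary 12.** *Let $A=0$ and $Q=\{0\}$, so that $F=Fix(S)$. For $\kappa\ge1$,*

$$E_N(\kappa,D)\le2D\min\{1,\sqrt{\kappa/N}\},$$

*and Halpern's iteration attains this bound. If $C$ is the closed ball of radius 2 about $x_0=0$ in $\ell^2$ and $\kappa\ge160^2$, then*

$$E_N(\kappa,1)\ge\frac1{2400}\min\{1,\sqrt{\kappa/N}\}.$$

*Proof:* Let $\{x_n\}$ be as in Lemma 5, and put $q=P_Fx_0$. By induction, $\|x_n-q\|\le D$. Proposition 1 (i), (4) and Lemma 5 give

$$\langle x_0-q,x_{n+1}-q\rangle\le D\,d(x_{n+1},F)\le\frac{2\kappa D^2}{n+2}.$$

The inequality $\|u+v\|^2\le\|u\|^2+2\langle v,u+v\rangle$ now yields

$$(n+2)^2\|x_{n+1}-q\|^2\le(n+1)^2\|x_n-q\|^2+4\kappa D^2.$$

Hence $\|x_n-q\|^2\le4\kappa D^2/(n+1)$.

For the lower bound, return to the data (12) and identify $\ell^2$ with $L=\ker A$. Put $\kappa_1=\sqrt\kappa/2\ge80$. For $S\in\mathcal S(\kappa_1,1)$, the mapping $T=P_LS$ sends $C\cap L$ into itself and fixes $F=F(S)$. For $x\in C\cap L$, write $t=d(x,F)$ and $e=\|x-Tx\|$. By Proposition 1 (iii),

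$$t\le\kappa_1\|x-Sx\|\le\kappa_1\big(e+\sqrt{2te}\big)\le2\kappa_1^2e+t/2.$$

Thus $t\le\kappa e$, and in particular $Fix(T)=F$. One evaluation of $S$ provides one evaluation of $T$, so every method for $T$ is a method for $S$. The proof of Corollary 10, applied with $\kappa_1$, gives the lower bound. ■

**Remark 13.** The exponent $\frac12$ is also optimal for the infinite families of [5]. Let $S_i:C\to C$ be nonexpansive with $F=\bigcap_iFix(S_i)\cap\Gamma\ne\emptyset$, and let $0<\xi_i\le b<1$. The W-mappings are $W_k=V_{k,1}$, where

$$V_{k,k+1}=I,\qquad V_{k,i}=\xi_iS_iV_{k,i+1}+(1-\xi_i)I.$$

They converge pointwise to a nonexpansive mapping $W$ with $Fix(W)=\bigcap_iFix(S_i)$ [22]. For $l>k$ and $p\in F$,

$$\|W_lx-W_kx\|\le b^k\|V_{l,k+1}x-x\|\le2b^{k+1}\|x-p\|.$$

Hence $\|Wx-W_kx\|\le2b^{k+1}d(x,F)$.

Suppose that $W$ satisfies (4), and fix $k$ with $4\kappa b^{k+1}\le1$. Then $W_k$ has the same solution set and satisfies (4) with constant $2\kappa$. Theorem 8 applies with $S=W_k$, at a cost of $k$ evaluations per step. Conversely, the family $S,I,I,\ldots$ has $W=\xi_1S+(1-\xi_1)I$. So the lower bound of order $N^{-1/2}$ applies whenever $\kappa\ge80/\xi_1$.

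Our last theorem concerns (8), which needs no error bound. A Fejér monotone sequence with norm limit $x_\infty$ satisfies the stronger estimate $\|x_n-x_\infty\|\le2d(x_n,F)$. We show that no selection rule allows such an estimate. The obstruction is not the absence of Lipschitz selections in infinite dimensions [23], since it already occurs in $\mathbb R^4$.

**Theorem 14.** *Write the points of $\mathbb R^4$ as $(t,\tau,u)\in\mathbb R\times\mathbb R\times\mathbb R^2$. Let $C$ be the closed ball of radius 2 about $x_0=0$, let $A(t,\tau,u)=t$, and let $Q=\{0\}$. Let $s$ be a selection rule and let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing. Suppose that a deterministic method satisfies*

$$x_n\to s(F),\qquad\|x_n-s(F)\|\le\omega(d(x_n,F))\quad(n\ge1) \tag{17}$$

*whenever $S=P_M$ for a closed convex set $M\subset C$ that meets $\ker A$. Then $\omega(\delta)\ge\sqrt\delta/(8\pi)$ for all sufficiently small $\delta>0$.*

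*Proof:* Put $\bar\omega(\delta)=\lim_{\delta'\downarrow\delta}\omega(\delta')$. We may assume $\bar\omega(0)=0$, since otherwise the assertion is immediate. Let $B$ be the closed unit disc in $\mathbb R^2$. A *rational polygon* will mean the convex hull of a nonempty finite set of rational points of $B$.

**Step 1.** We find instances on which no evaluation returns a solution.

For a nondyadic $a\in(0,1)$, let $I_i$ be the closed dyadic interval of length $2^{-i}$ that contains $a$. Put

$$\varphi_a(\tau)=\sup_{i\ge1}2^{-i}d(\tau,I_i),\qquad M_a=\{(t,\tau)\in[0,1]^2:t\ge\varphi_a(\tau)\}.$$

The function $\varphi_a$ is convex and continuous, and it vanishes only at $a$. Since $a$ is interior to every $I_i$, we have $\varphi_a(\tau)=o(|\tau-a|)$ as $\tau\to a$.

Suppose that $P_{M_a}(t_0,\tau_0)$ has first coordinate zero. Then it equals $(0,a)$, and Proposition 1 (i) gives

$$t_0\varphi_a(\tau)+(\tau_0-a)(\tau-a)\le0,\quad\forall\tau\in[0,1].$$

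Letting $\tau\to a$ from both sides shows that $\tau_0=a$.

Suppose instead that its first coordinate exceeds $2^{-k}$ for some $k\ge1$. Near the projected point, $M_a$ coincides with the polygon $\Pi$ defined by the first $k$ terms of the supremum. By convexity, the projection then equals $P_\Pi(t_0,\tau_0)$. As $a$ and $k$ vary, only countably many polygons $\Pi$ occur.

Consider all finite histories of the method in which each query $q$ receives an answer $P_{\Pi\times K}q$, with $\Pi$ as above and $K$ a rational polygon. They generate countably many queries. Fix a nondyadic $a$ that is not the second coordinate of any of them. By induction, for every rational polygon $K$, all answers in the run for $M=M_a\times K$ have positive first coordinate.

**Step 2.** We derive a continuity estimate for the rule.

For a rational polygon $K$, write $s(\{(0,a)\}\times K)=(0,a,\psi(K))$. Let $K'\subset K$ be another rational polygon. In the run for $M_a\times K$, the first $n$ answers have first coordinate at least some $h>0$. They therefore belong to the smaller closed convex set

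$$M'=\{(t,\tau,u)\in M_a\times K:t\ge\tfrac h2d(u,K')\}.$$

Hence the run for $M'$ has the same first $n$ answers and the same output $x_n$. Its solution set is $\{(0,a)\}\times K'$, whatever $n$ is. Applying (17) to $M'$ and letting $n\to\infty$, we obtain

$$\|\psi(K)-\psi(K')\|\le\bar\omega\big(d(\psi(K),K')\big). \tag{18}$$

For arbitrary rational polygons $K_1,K_2$, apply (18) twice with $K=\operatorname{conv}(K_1\cup K_2)$. This gives

$$\|\psi(K_1)-\psi(K_2)\|\le2\bar\omega\big(d_H(K_1,K_2)\big), \tag{19}$$

where $d_H$ is the Hausdorff distance.

Thus $\psi$ extends continuously to all nonempty compact convex subsets of $B$, with $\psi(K)\in K$. Nested sets can be approximated by nested rational polygons, and $\bar\omega$ is upper semicontinuous. So (18) and (19) hold for the extension. In particular,

$$\psi(K)\in K'\subset K\quad\Longrightarrow\quad\psi(K')=\psi(K). \tag{20}$$

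This is Nash's independence of irrelevant alternatives [24].

**Step 3.** We find two close segments whose selected points are far apart.

Let $\|u\|\le\frac13$, and let $J(u,\phi)$ be the chord of $B$ through $u$ with direction $e_\phi=(\cos\phi,\sin\phi)$. The continuous function

$$\phi\mapsto\langle\psi(J(u,\phi))-u,e_\phi\rangle$$

takes opposite values at $0$ and $\pi$. Hence $\psi(J(u,\phi))=u$ for some $\phi\in[0,\pi]$.

Fix $0<\delta\le1$, put $N=\lfloor\delta^{-1/2}\rfloor$, and divide $[0,\pi]$ into $N$ equal closed intervals. For each interval, consider the compact set of points $u$ with $\|u\|\le\frac13$ that admit such an angle in that interval. One of these sets has area at least $\pi/(9N)$.

By Fubini's theorem, some line in the middle direction of the corresponding interval meets this set in measure at least $\pi/(6N)$. On this line, choose two points $u,u'$ of the set with

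$$l:=\|u-u'\|\ge\frac1{2N}.$$

The chord selecting $u$ makes an angle at most $\pi/(2N)$ with $[u,u']$. Since $l\le\frac23$, it contains a segment $J$ of length $l$ that starts at $u$ and satisfies $d_H(J,[u,u'])\le\pi l/(2N)$. Choose $J'$ at $u'$ in the same way. By (20),

$$\psi(J)=u,\qquad\psi(J')=u',\qquad d_H(J,J')\le\pi l/N.$$

**Step 4.** We bound $\omega$ from below.

Put $k=\lceil\pi l/(N\delta)\rceil$. Since $\pi l/(N\delta)\ge\pi/2$, we have $k\le2\pi l/(N\delta)$. Consecutive sets among

$$\Big(1-\frac ik\Big)J+\frac ikJ',\qquad0\le i\le k,$$

are at Hausdorff distance at most $\delta$. By (19), $l\le2k\bar\omega(\delta)$. Therefore

$$\bar\omega(\delta)\ge\frac{N\delta}{4\pi}\ge\frac{\sqrt\delta}{8\pi}.$$

Finally, $\omega(\delta)\ge\bar\omega(\delta')$ for all $\delta'<\delta$. Letting $\delta'\uparrow\delta$ proves the theorem. ■

**Remark 15.** The numerical constants have not been optimized. For a single $N$, the construction behind Corollary 10 needs dimension $O(N^6)$, so it gives no asymptotic lower bound in a fixed finite dimension. It also uses a nonexpansive mapping that is not a metric projection. We have not determined the optimal rate when $S$ is restricted to metric projections.
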